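# Diverging Components in Dictionary-based Tensor Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting one factor of a canonical polyadic decomposition from a finite dictionary is known to guarantee a best approximation when the rank is smaller than the spark of the dictionary. We ask whether the dictionary still prevents diverging components at larger ranks, at least for almost all real data. It does when the rank equals the spark. It need not do so five ranks higher, even if no atom is selected twice. When atoms may be repeated, the failure is generic: for almost every sufficiently large overcomplete dictionary and every sufficiently large rank, an open set of tensors has no best approximation. Moreover, approaching the optimal cost within $\varepsilon$ can require components of size $\varepsilon^{-p}$ on such a set, for any prescribed odd $p\ge3$.

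## I. Introduction

When a three-way array is decomposed to separate sources, each rank-one term is meant to describe one source, such as a material in a hyperspectral scene. This interpretation breaks down when several terms grow without bound while cancelling each other. The phenomenon is called degeneracy. For the real canonical polyadic decomposition (CPD), it is unavoidable when the data have no best approximation, and such data form a set of positive volume [3], [4].

Cohen and Gillis [1] introduced the dictionary CPD (DCPD), in which the columns of one factor are selected from a known finite list of atoms. They proved that a best approximation exists if the selected atoms are distinct and their number is below the spark of the dictionary. This hypothesis fails when there are more sources than spectral bands, or when the library contains a small dependent family.

One may hope that the hypothesis only excludes exceptional data. In the basic example of CPD degeneracy, two real columns merge on their way to becoming a complex conjugate pair, which two fixed atoms cannot do. Besides, the DCPD is only bilinear once the atoms are selected. This paper therefore asks: *does a finite dictionary make degeneracy an event of probability zero?* The answer is negative, and the cause is a cusp in the closure of the model.

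## Outline and contributions

Let $R$ be the rank of the model and $D$ the dictionary, with $d$ atoms in $\mathbb R^L$. We obtain the following results.

- When the other two dimensions are at least $R$, a best approximation exists for *all* data if and only if $R<\operatorname{spark}(D)$ (Proposition 1).
- It exists for *almost all* data if $R\le\operatorname{spark}(D)$, and for every $R$ if the atoms satisfy only one linear relation (Proposition 2).
- For an explicit family of dictionaries, it fails to exist on an open set of data at $R=\operatorname{spark}(D)+5$, with or without repeated atoms (Proposition 5).
- For every odd $p\geq3$ there is a constant $c_p$ such that, if $L\ge c_p$ and $d\ge L+c_p$, then *almost every* dictionary fails on an open set of data at every rank $R\ge c_pL$, when the other dimensions are at least $R$. The components diverge at the exact rate $\varepsilon^{-p}$ (Proposition 9).

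The last two are the main results. Both follow from one construction, Proposition 4.

## Notation and Vocabulary

Tensors are real, of size $K\times L\times M$, and norms are Euclidean. The rows of the $K\times LM$ **unfolding** of a tensor are regarded as elements of $\mathbb R^L\otimes\mathbb R^M$. A **dictionary** $D\in\mathbb R^{L\times d}$ has nonzero, pairwise non-collinear columns $d_j$, called **atoms**. Its **spark** is the size of a smallest dependent family of atoms. We write $f\asymp g$ if $f/g$ stays between two positive constants.

Throughout, $p\ge3$ is odd. Because multiplicities of equations matter, we use real schemes of finite type, each considered near a given real point. Following Vakil [13], two of them have the same **type** if they are linked by a chain of smooth morphisms, in either direction, preserving these points. **Type $p$** means the type of the scheme $x^p=y^2=0$ in the plane.

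## II. Degenerate DCPD: Problem Definition

A DCPD of rank $R$ is a sum $\sum_{r=1}^R a_r\otimes d_{j_r}\otimes c_r$. As in the model of [1], an atom may be selected several times. Let $\mathcal E$ be the set of these tensors, and $\mathcal E'$ the subset obtained with distinct atoms.

It is convenient to gather the terms that share an atom into **blocks** $X_j=\sum_{r:j_r=j}a_rc_r^T$. The tensor is a linear function $\Pi(X)$ of the blocks, and
$$\mathcal E=\Big\{\Pi(X):\ \sum_j\operatorname{rank}X_j\le R\Big\}.$$
If $\mathcal C_j$ is the row space of $X_j$, the rows of the unfolding lie in $\sum_j d_j\otimes\mathcal C_j$.

Given data $\mathcal T$, the approximation problem is
$$\inf_{\mathcal T'\in\mathcal E}\|\mathcal T-\mathcal T'\|^2. \tag{1}$$
Call $\max_j\|X_j\|$ the **size** of a decomposition. Up to constants, it is the norm of the largest rank-one term when the blocks are split by the singular value decomposition, and it is a lower bound for any other splitting.

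Let $\rho(\varepsilon)$ be the infimum of the size over decompositions whose cost exceeds (1) by at most $\varepsilon$. We say that $\mathcal T$ is **degenerate of order $p$** if
$$\rho(\varepsilon)\asymp\varepsilon^{-p}\qquad(\varepsilon\to0).$$
In particular, the infimum (1) is then not attained.

## III. Related works

### A. Degeneracy of the CPD

Non-existence on sets of positive volume was established for the CPD by de Silva and Lim [3]; see also Stegeman [5]. Krijnen, Dijkstra and Stegeman [4] showed that non-existence forces divergence. Stegeman and De Lathauwer [6] proved that small groups of diverging terms almost always become proportional.

Over the complex numbers, Qi, Michałek and Lim [7, Cor. 4.6] proved that best approximations exist almost everywhere for every polynomially parametrized model, hence for the DCPD. They also pointed out that a real cusp is the nearest point for an open set of data. We use that observation. The difficulty is to produce a cusp among the unattained limits of the DCPD, and to exclude every competing decomposition.

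### B. Constrained decompositions

Existence is restored by orthogonality [4], nonnegativity [8] or incoherence [9], and it holds near well-conditioned tensors [10]. For dictionaries, the closest result is [1, Prop. 4], recalled in [2]. Bilinear models that are not closed appear in fixed-support matrix factorization [11]. We know of no earlier result on the measure of the set of real data without a best DCPD approximation once $R\ge\operatorname{spark}(D)$.

### C. Prescribed singularities

Encoding equations by points and lines goes back to von Staudt and Mnëv [12]. Transporting them along smooth morphisms is the method of Vakil [13], and Payne [14] applied it to torus-equivariant vector bundles. Boralevi, Faenzi and Lella [15] obtained linear matrices of constant rank from truncated modules. Section VI-B combines these ideas. Schemes of spaces of matrices of bounded rank are studied by Chan and Ilten [16], and Mokhtar [17] found non-reduced components in the symmetric case.

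## IV. Existence of the best DCPD approximation

### A. For all data

The first assertion below extends [1, Prop. 4] to repeated atoms. The second adapts a standard border rank construction.

**Proposition 1.** *If $R<\operatorname{spark}(D)$, then $\mathcal E$ is closed. If $K,M\ge R\ge\operatorname{spark}(D)$, it is not.*

*Proof.* In the first case, $\Pi$ is injective on blocks supported on any $R$ atoms. Hence $\mathcal E$ is a finite union of injective linear images of closed sets.

In the second case, renumber and rescale the atoms so that $d_1+\dots+d_s=0$, where $s=\operatorname{spark}(D)\ge3$. Take
$$X_j=t^{-1}(e_s+te_j)(e_s+te_j)^T\quad(j<s),\qquad X_s=t^{-1}e_se_s^T+\sum_{i=s+1}^Re_ie_i^T.$$
Then $\Pi(X)\in\mathcal E$ converges as $t\to0$. The linear combinations of the second-mode slices of the limit are
$$\sum_{j<s}\beta_j\Big(e_je_s^T+e_se_j^T-\sum_{i=s+1}^Re_ie_i^T\Big),\qquad\beta\in\mathbb R^{s-1}.$$
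Their columns together span a space of dimension $R$, and so do their rows. In a DCPD of the limit, the $a_r$ and the $c_r$ would therefore be independent, and a generic combination of slices would have rank $R$. But every combination has rank at most $R-s+2<R$. ∎

### B. For almost all data

At $R=\operatorname{spark}(D)$, the missing limits are harmless with probability one.

**Proposition 2.** *Suppose that every family of at most $R$ distinct atoms satisfies at most one linear relation, up to scaling. Then, for all $K$ and $M$, the infimum (1) is attained for almost every $\mathcal T$. This applies if $R\le\operatorname{spark}(D)$, and for every $R$ if $d\le\operatorname{rank}D+1$.*

*Proof.* Two independent relations can be combined to eliminate an atom, which gives the statement about the spark.

It suffices to treat each of the finitely many sets
$$\mathcal E_m=\{\Pi(X):\operatorname{rank}X_j\le m_j\},\qquad \textstyle\sum_j m_j=R.$$
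Discard the atoms with $m_j=0$. If the others are independent, $\mathcal E_m$ is closed. Otherwise we may assume that their only relation is $d_1+\dots+d_s=0$. Then $\Pi(X)\in\mathcal E_m$ if and only if $\operatorname{rank}X_j\le m_j$ for $j>s$ and some $Y$ satisfies $\operatorname{rank}(X_j-Y)\le m_j$ for $j\le s$. With $\Lambda$ the graph of $Y$, the latter condition reads
$$\dim(\Lambda\cap\operatorname{graph}X_j)\ge M-m_j\qquad(j\le s).$$
Let $\mathcal F$ be the set of $X$ obtained by allowing any $M$-dimensional subspace $\Lambda\subset\mathbb R^M\oplus\mathbb R^K$. It is closed, because the Grassmannian is compact.

For $G\in\mathbb R^{M\times K}$, the shear $(v,w)\mapsto(v+tGw,w)$ acts on graphs by
$$X_j\mapsto X_j(I+tGX_j)^{-1}\qquad(j\le s). \tag{2}$$
This local flow preserves $\mathcal F$. Write $\Lambda$ as the column space of $\binom VW$. Since $W$ is injective on $\ker V$, we can choose $G$ with range in a complement of $\operatorname{Im}V$ and with $GW$ injective on $\ker V$. Then $V+tGW$ is invertible for $t\neq0$, so the sheared $\Lambda$ is a graph. Thus every point of $\mathcal F$ is moved into $\Pi^{-1}(\mathcal E_m)$, for all small $t\ne0$, by some flow (2). In particular $\mathcal F=\Pi^{-1}(\overline{\mathcal E_m})$.

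Suppose that the data with no nearest point in $\mathcal E_m$ have positive measure. They form a semialgebraic set. By semialgebraic choice and generic smoothness [18], this set contains an open subset on which a nearest point $\pi(\mathcal T)\in\overline{\mathcal E_m}$ can be chosen smoothly, with constant rank, and with image a submanifold $\mathcal N$ disjoint from $\mathcal E_m$.

The map $\mathcal T\mapsto(\pi(\mathcal T),\mathcal T-\pi(\mathcal T))$ into the normal bundle of $\mathcal N$ is continuous and injective, hence open by invariance of domain. So the residuals at each point of $\mathcal N$ span its normal space. A smooth two-sided curve in $\overline{\mathcal E_m}$ through that point is orthogonal to all these residuals, and is therefore tangent to $\mathcal N$.

It follows that the vector field of (2) is tangent to $\Pi^{-1}(\mathcal N)$ at each of its points. These points then stay in $\Pi^{-1}(\mathcal N)$ for a short time, for every $G$. This contradicts the existence of a flow moving them into $\Pi^{-1}(\mathcal E_m)$. ∎

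## V. From matrices of bounded rank to diverging components

### A. Seeds

Terms can only diverge along linear relations among the atoms. Suppose that the relations among $d_1,\dots,d_N$ are exactly
$$\sum_{j=1}^N\eta(h_j)\,d_j=0,\qquad\eta\text{ a linear form on }\mathbb R^n, \tag{3}$$
for some vectors $h_j\in\mathbb R^n$. Then the blocks that cancel are $X_j=Z(h_j)$, where $Z$ is a matrix of linear forms. This motivates the following definition.

Let $\Gamma\subset\mathbb R^n$ be the image of a real rational map with linearly independent components. Let $Z$ be a $k\times M_0$ matrix of linear forms, of rank $m\geq1$ at a generic point of $\Gamma$. We call $(\Gamma,Z)$ a **seed of order $p$** if the following hold.

- **(S1)** A row of linear forms that lies in the row space of $Z(h)$ for generic $h\in\Gamma$ is a unique constant combination of the rows of $Z$. The same holds for columns.
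- **(S2)** No nonzero constant vector lies in the row space of $Z(h)$ for generic $h\in\Gamma$. A constant matrix that preserves the column space for generic $h\in\Gamma$ is scalar.
- **(S3)** Let $\mathfrak F$ be the scheme of $k\times M_0$ matrices $Z'$ of linear forms defined by the $(m+1)$-minors of all $Z'(h)$, $h\in\Gamma$. It has type $p$ at $Z$.

We use the type through the following normal form.

**Proposition 3.** *If an ideal defines a scheme of type $p$ at the origin of $\mathbb R^r$, it equals $(x^p,y^2,z)$ in suitable local analytic coordinates $(x,y,z,w)$, where $z$ and $w$ are tuples.*

*Proof.* A smooth morphism is analytically a projection with smooth fibers. After adjoining variables $\zeta$, the analytic local algebra is thus $\mathbb R\{x,y,w\}/(x^p,y^2)$. Lift $x,y,w$ and complete them to a coordinate system with elements $z$ of the ideal. The ideal becomes $(x^p,y^2,z)$.

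Its zero set is invariant under translation in $\zeta$, so the $\zeta$-derivatives of $x,y,z$ vanish at the origin. These functions therefore keep independent differentials on $\zeta=0$, where we complete them to a coordinate system. ∎

### B. Dictionaries built from a seed

Let $N_0$ be the dimension of the space of forms of degree $m+1$ modulo those vanishing on $\Gamma$. Take
$$N\ge\max\{2N_0+1,\ N_0+(m+1)(kn+k^2+2)\}. \tag{4}$$
Generic points $h_1,\dots,h_N\in\Gamma$ satisfy:

**(G)** Each $Z_j=Z(h_j)$ has rank $m$, and a form of degree at most $m+1$ that vanishes at $N_0$ of the $h_j$ vanishes on $\Gamma$.

Indeed, linearly independent rational functions have a nonsingular evaluation matrix at generic points. Lower degrees are covered by multiplying by a power of a coordinate.

**Proposition 4.** *Let $(\Gamma,Z)$ be a seed of order $p$, and assume (3), (4) and (G). Let*
$$K\ge R\ge mN,\qquad M\ge\max\{M_0,\ R-m(N-1)\}.$$
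*For almost every choice of the remaining atoms $d_j$, $j>N$, there is a nonempty open set of tensors that are degenerate of order $p$. If $m=1$ and $R=N$, the same holds with $\mathcal E'$ in place of $\mathcal E$.*

*Proof.* **Step 1: adding columns.** Pad $Z$ with zero columns to size $k\times M$. Clearly (S2) and the row part of (S1) persist.

For (S3), write a nearby matrix uniquely as $[Z',\,Z'G+Z'']$. Here $G$ is constant, and the columns of $Z''$ lie in a fixed complement of the span of the columns of $Z$. Column operations remove $Z'G$. The minors that involve exactly one column of $Z''$ are linear in that column, and at $Z'=Z$ they have only the zero solution, by (S1). Locally they therefore generate the ideal of the coefficients of $Z''$. The new scheme is the old one times an affine space, so (S3) persists.

**Step 2: a Schur complement of type $p$.** For $2\le j\le N$, let $\mathcal C_j\subset\mathbb R^M$ be the row space of $Z_j$. Let $\mathcal C_1$ have dimension $R-m(N-1)$ and contain the row space of $Z_1$. Set $\mathcal C_j=0$ for $j>N$. The dimensions add up to $R$.

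Apply (G) to the entries of $Z^Ta$, to the $(m+1)$-minors of $Z$ with a row appended, and to those of $[Z,g^TZ]$. With (S1) and (S2), this gives the following for every set $J\subset\{2,\dots,N\}$ of size $N_0$.

- **(F1)** If a vector $\eta$ of linear forms has $\eta(h_j)\in\mathcal C_j$ for $j\in J$, then $\eta=Z^Ta$ for some $a$. Hence $\eta(h_j)\in\mathcal C_j$ for all $j\le N$.
- **(F2)** $\bigcap_{j\in J}\mathcal C_j=0$ and $\bigcap_{j\in J}\ker Z_j^T=0$.
- **(F3)** A matrix $g$ that preserves $\ker Z_j^T$ for all $j\in J$ is scalar.

The subspaces near $\mathcal C_j$ are the graphs $\mathcal C_j(\xi)$ of linear maps $\xi_j:\mathcal C_j\to\mathcal C_j^\perp$. Define
$$\Phi_\xi:\bigoplus_j\mathcal C_j\to\mathbb R^L\otimes\mathbb R^M,\qquad(v_j)\mapsto\sum_jd_j\otimes(v_j+\xi_jv_j).$$
By (3) and (F1), $\ker\Phi_0=\{(Z_j^Ta)_j:a\in\mathbb R^k\}$, which we identify with $\mathbb R^k$. Let $W_0=\operatorname{Im}\Phi_0$, and let $[\,\cdot\,]$ denote the orthogonal projection onto $W_0^\perp$.

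Write $\Phi_\xi$ in blocks, from $(\ker\Phi_0)^\perp\oplus\mathbb R^k$ to $W_0\oplus W_0^\perp$. For small $\xi$,
$$\Phi_\xi G_\xi=\begin{pmatrix}\Phi_{11}&0\\ \Phi_{21}&\Sigma(\xi)\end{pmatrix},\qquad G_\xi=\begin{pmatrix}I&-\Phi_{11}^{-1}\Phi_{12}\\0&I_k\end{pmatrix}.$$
We have $\Sigma(0)=0$, and the differential of $\Sigma$ at $0$ is
$$\dot\Sigma(\xi)\,a=\Big[\sum_jd_j\otimes\xi_jZ_j^Ta\Big].$$

Consider the scheme of pairs $(\xi,Z')$ such that the rows of $Z'(h_j)$ lie in $\mathcal C_j(\xi)$ for all $j\le N$. It is smooth over $\mathfrak F$. Indeed, the conditions with $j\ge2$ determine $\xi_j$ and impose the vanishing of the $(m+1)$-minors of $Z'(h_j)$, which define $\mathfrak F$ by (G). The condition with $j=1$ is a choice of a subspace containing a given one.

On the other hand, by (3), the rows of $Z'$ correspond to $k$ vectors of $\ker\Phi_\xi$. These are the columns of $G_\xi\binom0g$, with $g$ near $I_k$ and $\Sigma(\xi)g=0$. So the same scheme is locally $\{\Sigma=0\}\times GL_k$, and $\{\Sigma=0\}$ has type $p$.

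By Proposition 3, there are analytic coordinates $\xi=(x,y,z,w)$ in which the entries of $\Sigma$ generate the same ideal as $f=(f_1,f_2,\dots)=(x^p,y^2,z)$. Write
$$\Sigma(\xi)=\sum_if_i(\xi)\,\Sigma_i(\xi).$$
The $f_i$ are minimal generators and the entries of $\Sigma$ generate their ideal, so the $\Sigma_i(0)$ are linearly independent. Let $\mathcal L$ be their span. The image of $\dot\Sigma$ has codimension two in $\mathcal L$.

**Step 3: choosing a limit.** We find $\Sigma^*=\sum_iu_i^*\Sigma_i(0)$, with $u_1^*=1$ and $u_2^*>0$, such that:

- **(a)** $\Sigma^*$ is injective, and $W^*=W_0\oplus\operatorname{Im}\Sigma^*$ satisfies $W^*\cap(d_i\otimes\mathbb R^M)=d_i\otimes\mathcal C_i$ for every atom $d_i$;
- **(b)** $\Sigma^*g\in\mathcal L$ only if $g$ is scalar.

We first check the intersection in (a) with $W_0$ in place of $W^*$. Let $b=\sum_{j\le N}\beta_jd_j$. If $b\otimes v\in W_0$, then by (3) there is a linear $\eta$ with $\eta(h_j)-\beta_jv\in\mathcal C_j$ for all $j\le N$. If $\beta_j=0$ for at least $N_0$ indices $j\geq2$, then (F1) gives $\beta_jv\in\mathcal C_j$ for all $j\le N$.

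Taking $b=d_i$ settles the case $i\le N$. Taking $b=\sum_{j\in J}d_j$, which is allowed by (4), gives $v=0$ by (F2). Injectivity of $v\mapsto[b\otimes v]$ is a Zariski open condition on $b$, so it holds for almost every choice of the remaining atoms.

Next we use an elementary fact. Let $\beta(\xi,g)$ be a bilinear map, with $g$ in a space of dimension $r$. If $\beta(\cdot,g)$ has rank at least $r$ for every $g\ne0$, then $\beta(\xi,\cdot)$ is injective for almost every $\xi$. Indeed, the pairs $(\xi,\mathbb Rg)$ with $\beta(\xi,g)=0$ form a set of smaller dimension than the space of $\xi$.

Put $\mu=M-m$. By (S2) we have $M>m$, so $\mu\ge M/(m+1)$. By (4),
$$(N-N_0)\mu\ge M(kn+k^2+2).$$
Define $\pi(v)=[\sum_jd_j\otimes v_j]$ on $\bigoplus_{j\le N}\mathcal C_j^\perp$. Its kernel consists of the projections of the tuples $(\eta(h_j))_j$, so it has dimension at most $nM$.

Let $a\ne0$. By (F2), $Z_j^Ta\ne0$ for at least $N-N_0$ indices $j\ge2$. For each atom $d_i$, the map $\xi\mapsto\dot\Sigma(\xi)a$, taken modulo $[d_i\otimes\mathbb R^M]$, thus has rank at least
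$$(N-N_0)\mu-nM-M\ge k.$$
For almost every $\xi$, the map $\dot\Sigma(\xi)$ is therefore injective modulo each $[d_i\otimes\mathbb R^M]$, and it satisfies (a).

For (b), consider tuples $\sigma$ of linear maps $\sigma_j:\mathbb R^k\to\mathcal C_j^\perp$. Those of the form $(\xi_jZ_j^T)_j$ are exactly those with $\sigma_j(\ker Z_j^T)=0$ for all $j$. They form a subspace of codimension at most $knM+2$ in $\{\sigma:\pi\sigma\in\mathcal L\}$.

Let $g$ be non-scalar. By (F3), the map $\xi_j\mapsto\xi_jZ_j^Tg|_{\ker Z_j^T}$ has rank at least $\mu$ for at least $N-N_0$ indices. So $\xi\mapsto\dot\Sigma(\xi)g$, taken modulo $\mathcal L$, has rank at least
$$(N-N_0)\mu-knM-2\ge k^2.$$
Applying the elementary fact to $g$ modulo scalars gives (b) for almost every $\dot\Sigma(\xi)$.

These injectivity conditions are open in $\mathcal L$. We can therefore add small positive multiples of $\Sigma_1(0)$ and $\Sigma_2(0)$, and rescale, to obtain $\Sigma^*$.

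**Step 4: the model near the limit.** Put
$$\Omega(\xi,u)=\begin{pmatrix}\Phi_{11}&0\\ \Phi_{21}&\sum_iu_i\Sigma_i(\xi)\end{pmatrix}.$$
This matrix has rank $R$ near $(0,u^*)$, where its image is $W^*$. Fix $F^*\in\mathbb R^{K\times R}$ of rank $R$, and let $\mathcal T^*$ have unfolding $F^*\Omega(0,u^*)^T$.

Let $\theta=(F,u,w)$ be near $\theta^*=(F^*,u^*,0)$, with $u_1=1$, and let $x\ge0$ be small. Define $\mathcal T_\pm(x,\theta)$ by its unfolding $F\,\Omega(\xi,u)^T$, where $\xi$ has coordinates
$$x,\qquad y=\pm\sqrt{u_2x^p},\qquad z=x^p(u_3,u_4,\dots),\qquad w.$$
Uniformly in $\theta$,
$$\|\mathcal T_\pm(x,\theta)-\mathcal T_\pm(0,\theta)\|=O(x). \tag{5}$$
For $x>0$ we have $f(\xi)=x^pu$, so the unfolding equals
$$F\operatorname{Diag}(I,\,x^{-p}I_k)\,G_\xi^T\,\Phi_\xi^T. \tag{6}$$
This is a DCPD with row spaces $\mathcal C_j(\xi)$ and size $\asymp x^{-p}$. It is the only one with these row spaces, because $\Phi_\xi$ is injective.

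*We claim that every sequence of decompositions whose tensors tend to $\mathcal T^*$ is eventually of the form (6), with $x>0$ and $(x,\theta)\to(0,\theta^*)$.*

Let $\mathcal C_j'$ be the row spaces of the blocks. The unfoldings eventually have rank at least $R$, and their rows lie in $\sum_jd_j\otimes\mathcal C'_j$. This sum is therefore direct, equals the row space, and tends to $W^*$.

Along any subsequence on which the $\mathcal C_j'$ have constant dimensions and converge, (a) shows that their limits lie in the $\mathcal C_j$. The dimensions add up to $R$ on both sides, so the limits are the $\mathcal C_j$. Hence, eventually, $\mathcal C_j'=\mathcal C_j(\xi)$ with $\xi\to0$. Also $f(\xi)\ne0$, since $\Phi_\xi$ is injective.

Let $\bar u$ be a limit point of $f(\xi)/\|f(\xi)\|$. Since $\operatorname{Im}\Sigma(\xi)\subset\operatorname{Im}\Phi_\xi$, the image of $\sum_i\bar u_i\Sigma_i(0)$ lies in $W^*\cap W_0^\perp=\operatorname{Im}\Sigma^*$. This matrix is thus $\Sigma^*g$ for some $g$. By (b), $\bar u$ is proportional to $u^*$.

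It follows that $x\neq0$ eventually, and that $u=f(\xi)/x^p$ tends to $u^*$. Now $y^2=u_2x^p$ with $u_2>0$ and $p$ odd, so **$x>0$**. Finally, $\Omega(\xi,u)$ has the same image as $\Phi_\xi$, so the unfolding is $F\,\Omega(\xi,u)^T$ with $F\to F^*$. This proves the claim.

The coordinate $x$ can be read analytically from the tensor. Fix $R$ rows of the unfolding that are independent at $\mathcal T^*$, and let $W(\mathcal T)$ be their span. The conditions $d_j\otimes(v+\xi_jv)\in W(\mathcal T)$, for $v\in\mathcal C_j$, form a linear system in $\xi$. By (a) it has full column rank at $\mathcal T^*$, so its least squares solution is analytic near $\mathcal T^*$. Let $\chi(\mathcal T)$ be the $x$-coordinate of that solution. Then
$$\chi(\mathcal T_\pm(x,\theta))=x\qquad(x\geq0). \tag{7}$$
By (5) and (7), the gradient $\nu=\nabla\chi(\mathcal T^*)$ is nonzero. By the claim, $\chi\ge0$ on $\overline{\mathcal E}$ near $\mathcal T^*$.

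**Step 5: an open set of data.** Taylor's formula gives $\langle\nu,\mathcal T'-\mathcal T^*\rangle\ge-C\|\mathcal T'-\mathcal T^*\|^2$ for $\mathcal T'\in\overline{\mathcal E}$ near $\mathcal T^*$. With $\mathcal T^\circ=\mathcal T^*-\lambda\nu$, this yields
$$\|\mathcal T^\circ-\mathcal T'\|^2\ge\lambda^2\|\nu\|^2+(1-2C\lambda)\|\mathcal T'-\mathcal T^*\|^2.$$
Fix $\lambda>0$ small. Then $\mathcal T^*$ is the unique nearest point to $\mathcal T^\circ$ in all of $\overline{\mathcal E}$.

By compactness, if $\mathcal T$ is close enough to $\mathcal T^\circ$ and $\varepsilon$ is small enough, every $\varepsilon$-optimal $\mathcal T'\in\mathcal E$ is as close to $\mathcal T^*$ as we wish. Write $\mathcal T'=\mathcal T_\pm(x,\theta)$ and put $\mathcal T''=\mathcal T_\pm(0,\theta)\in\overline{\mathcal E}$. Then
$$\|\mathcal T-\mathcal T'\|^2-\|\mathcal T-\mathcal T''\|^2=\langle\mathcal T'+\mathcal T''-2\mathcal T,\ \mathcal T'-\mathcal T''\rangle.$$
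As the neighborhoods shrink, the first argument is $2\lambda\nu+o(1)$. By (5) and (7), the second is $O(x)$ and has inner product $(1+o(1))x$ with $\nu$. The difference of costs is therefore at least $\lambda x$.

Hence $0<x\le\varepsilon/\lambda$, and the size is at least a constant times $\varepsilon^{-p}$.

Conversely, a limit point of a minimizing sequence has the form $\mathcal T_\pm(0,\theta)$. By (5), the tensor $\mathcal T_+(x,\theta)$ has excess cost $O(x)$, and its size is $O(x^{-p})$. So $\rho(\varepsilon)\asymp\varepsilon^{-p}$.

If $m=1$ and $R=N$, all nonzero blocks in (6) have rank one. Then $\mathcal E$ and $\mathcal E'$ coincide near $\mathcal T^*$, and the same argument applies to $\mathcal E'$. ∎

## VI. Ill-posed dictionaries: explicit and generic cases

### A. Five ranks above the spark

**Proposition 5.** *Let $s\ge49$, $L\ge s-1$ and $d\ge s+5$. There is a dictionary $D\in\mathbb R^{L\times d}$ of spark $s$ with the following property. For $R=s+5$, $K\ge R$ and $M\ge2$, a nonempty open set of tensors is degenerate of order $3$, whether or not atoms may be repeated. With repetitions allowed, this also holds whenever $K,M\ge R\ge s+5$.*

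*Proof.* Let $\Gamma\subset\mathbb R^6$ and $Z$ be given by
$$h=\Big(1,\ \alpha,\ \beta,\ \alpha\beta,\ \alpha^2\beta^2,\ \frac{\alpha\beta}{\alpha+\beta}\Big),\qquad Z=\begin{pmatrix}t_1&t_2\\t_3&t_4\end{pmatrix},$$
where $t_1,\dots,t_6$ are the coordinates of $h$. Here $m=1$ and $k=M_0=2$. The quadrics vanishing on $\Gamma$ are spanned by
$$\varphi_0=t_1t_4-t_2t_3,\qquad\varphi_1=t_1t_5-t_4^2,\qquad\varphi_2=t_6(t_2+t_3)-t_2t_3.$$
Indeed, the poles along $\alpha+\beta=0$ show that the part involving $t_6$ is a multiple of $t_6(t_2+t_3)$. The fifteen products of $t_1,\dots,t_5$ are monomials in $\alpha,\beta$ with exactly two coincidences. Thus $N_0=21-3=18$.

If $(\eta_1,\eta_2)$ lies generically in the row space, then $t_1\eta_2-t_2\eta_1$ vanishes on $\Gamma$. Setting $t_1=t_2=0$ shows that it is $c\varphi_0$ for some $c$. Hence $\eta-c(t_3,t_4)$ is a constant multiple of $(t_1,t_2)$. Exchanging $t_2$ and $t_3$ treats the columns, and (S1) follows. The row and column spaces are spanned by $(1,\alpha)$ and $(1,\beta)^T$, which gives (S2).

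The map $Z'\mapsto\det Z'$ is a $GL_6$-equivariant map from an open orbit to the quadrics of rank four, so it is smooth. Up to scaling of the quadric, $\mathfrak F$ therefore has the type of the scheme of $(x,y)$ for which $\varphi_0+x\varphi_1+y\varphi_2$ has rank at most four.

In the variables $(t_1,t_4,t_5)$ and $(t_2,t_3,t_6)$, the Hessian of this quadric is block diagonal, with blocks
$$\begin{pmatrix}0&1&x\\1&-2x&0\\x&0&0\end{pmatrix},\qquad\begin{pmatrix}0&-1-y&y\\-1-y&0&y\\y&y&0\end{pmatrix}.$$
Their leading $2\times2$ minors are units, and their determinants are $2x^3$ and $-2y^2(1+y)$. The local ideal is $(x^3,y^2)$, which proves (S3).

Condition (4) reads $N\ge54$. Take $N=s+5$ generic points of $\Gamma$. Atoms with relations (3) exist in dimension $N-6=s-1\le L$. Any six of the $h_j$ are independent, so the shortest relation has $N-5=s$ terms. Further generic atoms create no relation with fewer than $L+1\geq s$ terms. Proposition 4 now applies. ∎

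For $L=s-1$ the dictionary has full spark. For large $L$, the example has rank $54$ however large the three dimensions are.

By (6), the blocks divided by $x^{-3}$ are close to $F_2Z_j$, where $F_2$ consists of the last two columns of $F$. At $R=s+5$, all the terms therefore diverge, and no two of them become collinear in any mode. This differs from the behavior of small groups of diverging CPD terms [6].

### B. Generic dictionaries

Generic atoms give generic vectors $h_j$, so we need a seed with $\Gamma=\mathbb R^n$. We pass from a plane configuration to a module, and then to its matrix of linear relations.

**Proposition 6.** *There are nonzero vectors $q_1,\dots,q_\ell\in\mathbb R^3$, four of which form a projective frame, and a family of triples of indices, with the following properties. Each triple gives three distinct collinear points of $\mathbb P^2$. The scheme $\mathfrak R\subset(\mathbb P^2)^\ell$ defined by the determinants of these triples has type $p$ at $(q_i)$.*

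*Proof.* We first prescribe incidences between points and lines. Start with four points in general position. Up to a smooth factor $PGL_3$, they are the origin, $(1,1)$, and the points at infinity of the two axes. Add the horizontal axis, the diagonal, and a line through the origin whose slope $x$ is a free parameter near $0$.

From a point $(t,t)$, draw the vertical and intersect it with this line. Draw the horizontal through the intersection and intersect it with the diagonal. The result is $(xt,xt)$. Each operation joins two distinct points or intersects two distinct lines, even at $x=0$, so it does not change the incidence scheme.

Perform $p$ rounds starting from $(1,1)$, and require the last point to lie on the horizontal axis. This imposes $x^p=0$. A second line and two rounds impose $y^2=0$.

Finally, replace each line by two generic points on it, and each incidence by the collinearity of the point with these two. Recovering the lines from the new points is a smooth morphism from $\mathfrak R$ to the incidence scheme. Points that share no triple are allowed to coincide. ∎

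Introduce two *private* variables for each index $i$, and one variable for each triple. Let $\mathcal S=\mathbb R[t_1,\dots,t_n]$ be the resulting polynomial ring. Let $V_i$ consist of the private variables of $i$ and the variables of the triples containing $i$. Let $\Lambda_i$ be the coordinate subspace with coordinates $V_i$, and $\mathcal S_i=\mathbb R[V_i]$. Regarding elements of $\mathcal S^3$ as rows, put
$$\mathcal I^{(i)}=\{f\in\mathcal S^3:\ fq_i\text{ vanishes on }\Lambda_i\},\qquad\mathcal I=\bigcap_i\mathcal I^{(i)}.$$

The truncation of a finitely generated graded module at any sufficiently large degree has a linear free resolution [19]. Fix such a degree $e\ge n$. Then $\mathcal I_{\ge e}$ is generated by $\mathcal I_e$, and its relations are generated by linear ones.

Let $\mathfrak H$ be the scheme of pairs of subspaces $\mathcal I'_e\subset\mathcal S_e^3$ and $\mathcal I'_{e+1}\subset\mathcal S^3_{e+1}$, of the same dimensions as $\mathcal I_e$ and $\mathcal I_{e+1}$, with $\mathcal S_1\mathcal I'_e\subset\mathcal I'_{e+1}$. In this definition, subscripts denote degrees.

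**Proposition 7.** *The scheme $\mathfrak H$ has type $p$ at $(\mathcal I_e,\mathcal I_{e+1})$.*

*Proof.* **Multigraded pairs.** The module $\mathcal I$ is $\mathbb Z^n$-graded. A multigraded pair assigns a subspace $E_\kappa\subset\mathbb R^3$ to each monomial $t^\kappa$ of degree $e$ or $e+1$, its part of multidegree $\kappa$ being $t^\kappa E_\kappa^\perp$. It belongs to $\mathfrak H$ when $E_{\kappa'}\subset E_\kappa$ for all $t^\kappa$ dividing $t^{\kappa'}$. At the base point, $E_\kappa$ is spanned by the $q_i$ for which $V_i$ contains the support of $\kappa$.

Monomials with the same support are linked by divisibilities within that support, and the corresponding subspaces have equal dimensions. So, in any family, $E_\kappa$ depends only on the support $\sigma$. Since $e\ge n$, every nonempty support occurs, and $E_\sigma$ decreases as $\sigma$ grows.

In particular $E_{V_i}$ is a line, spanned by some $q_i'$. Near the base point, $E_\sigma$ is spanned by the $q_i'$ with $\sigma\subset V_i$. These vectors are independent unless $\sigma$ is the single variable of a triple, in which case they are required to span a plane. Hence the subscheme of multigraded pairs is locally isomorphic to $\mathfrak R$.

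**Other tangent vectors.** Because the relations are linear, a tangent vector to $\mathfrak H$ is a degree zero homomorphism
$$\psi:\mathcal I_{\ge e}\to\mathcal S^3/\mathcal I\subset\bigoplus_i\mathbb R[V_i].$$
Suppose that $\psi$ has multidegree $\delta\ne0$. We show that it is tangent to the $GL_n$-orbit.

Let $\psi_i$ be its $i$th component, and let $a,b$ be the private variables of $i$. For $f\in\mathcal I^{(i)}$, both $a^ef$ and $b^ef$ lie in $\mathcal I_{\ge e}$, and $b^e\psi_i(a^ef)=a^e\psi_i(b^ef)$. So $f\mapsto\psi_i(a^ef)/a^e$ extends $\psi_i$ to a homomorphism $\mathcal I^{(i)}\to\mathbb R[V_i]$.

The module $\mathcal I^{(i)}$ is generated by the constant rows annihilating $q_i$, and by the $t_v\epsilon_i$ with $t_v\notin V_i$, where $\epsilon_iq_i=1$. The constant rows are sent to zero, because $\delta\ne0$. The other generators are sent to multiples of variables. Thus $\psi=0$ unless $\delta$ is the multidegree of some $t_u/t_v$. In that case, comparison on generators gives
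$$\psi_i(f)=\mu_i\,t_u\frac{\partial(fq_i)}{\partial t_v}\Big|_{\Lambda_i}$$
for scalars $\mu_i$. Only the indices in $J=\{i:t_u\in V_i,\ t_v\notin V_i\}$ contribute. It suffices to show that $\mu_i$ is constant on $J$, since $\psi$ is then a multiple of $t_u\partial/\partial t_v$.

This is clear if $t_u$ is private. Otherwise $t_u$ is the variable of a triple $\tau\supset J$. The vectors of $\tau$ satisfy a unique relation $\sum_{i\in\tau}\gamma_iq_i=0$, and all $\gamma_i$ are nonzero.

Let $\epsilon$ be any constant row annihilating the $q_i$ with $i\in\tau\setminus J$. Then $f=t_u^{e-1}t_v\epsilon$ lies in $\mathcal I_e$, and $\psi(f)$ is the class of $t_u^e\epsilon'$ for a constant row $\epsilon'$. We have $\epsilon'q_i=\mu_i\epsilon q_i$ on $J$, and $\epsilon'q_i=0$ on $\tau\setminus J$. Hence $\epsilon\sum_{i\in J}\gamma_i\mu_iq_i=0$.

As $\epsilon$ was arbitrary, $\sum_{i\in J}\gamma_i\mu_iq_i$ lies in the span of the $q_i$ with $i\in\tau\setminus J$. Uniqueness of the relation makes $\mu_i$ constant on $J$.

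**Conclusion.** Take an affine chart of the two Grassmannians, centered at the base point, on which the diagonal torus acts linearly. Split it into invariant subspaces $A_0\oplus A_1\oplus A_2$. Here $A_0$ is the weight zero part and $A_2$ is the tangent space to the orbit, whose weights are nonzero.

The action map from $GL_n\times(A_0\oplus A_1)$ to the Grassmannians is smooth at the base point. So $\mathfrak H$ has the type of the slice $\mathfrak H\cap(A_0\oplus A_1)$. We have just shown that the tangent space of the slice lies in $A_0$.

Each weight coordinate on $A_1$ is therefore the linear part of an equation of the slice having the same nonzero weight. Every monomial of that equation contains a coordinate of $A_1$. By Nakayama's lemma, these coordinates belong to the local ideal of the slice. The slice is thus $\mathfrak H\cap A_0$, which is locally $\mathfrak R$. ∎

Let the rows of the $M_0\times3$ matrix $P$ form a basis of $\mathcal I_e$. Let the rows of the $k\times M_0$ matrix $Z$ form a basis of the linear relations among them, so that $ZP=0$.

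**Proposition 8.** *The pair $(\mathbb R^n,Z)$ is a seed of order $p$, with $m=M_0-3$.*

*Proof.* Let $U$ be the complement of $\bigcup_i\Lambda_i$ in affine $n$-space. The removed set has codimension at least three, so [20, Ex. III.2.3 and III.3.4]
$$H^0(U,\mathcal O)=\mathcal S,\qquad H^1(U,\mathcal O)=0. \tag{8}$$
The matrix $Z$ presents $\mathcal I_{\ge e}$, which coincides with $\mathcal S^3$ on $U$. Dualizing gives an exact sequence of vector bundles on $U$,
$$0\to\mathcal O^3\xrightarrow{P}\mathcal O^{M_0}\xrightarrow{Z}\operatorname{Im}Z\to0, \tag{9}$$
where $\operatorname{Im}Z$ is a subbundle of $\mathcal O^k$ of rank $m$.

*(S1).* A row of linear forms in the generic row space annihilates $P$, so it is a unique combination of the rows of $Z$. A column of linear forms in the generic column space is a section of $\operatorname{Im}Z$. By (8) and (9) it equals $Zv$ with $v$ polynomial, and we may keep only the constant part of $v$. That part is unique, since every polynomial vector in $\ker Z$ is $P$ times a polynomial vector.

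*(S2).* A constant row that annihilates $P$ is zero. Suppose that $g$ preserves the generic column space. By (S1), $gZ=Zg'$ with $g'$ constant. Then $Zg'P=0$, so $g'P=Pg''$, where $g''$ is constant by degrees. Thus $\mathcal I_eg''\subset\mathcal I_e$.

If $a$ is private to $i$, then $a^e\epsilon\in\mathcal I_e$ exactly when $\epsilon q_i=0$. So $g''q_i\in\mathbb Rq_i$ for all $i$. The frame forces $g''$ to be scalar. Since the rows of $P$ and of $Z$ are independent over $\mathbb R$, the matrices $g'$ and $g$ are scalar too.

*(S3).* Let $\mathfrak X$ be the scheme of pairs $(Z',P')$ of matrices of forms, of degrees $1$ and $e$, with $Z'P'=0$. Near the base point of $\mathfrak H$, multiplication by linear forms maps $\mathcal I'_e$ onto $\mathcal I'_{e+1}$, with a kernel of rank $k$. A point of $\mathfrak X$ near $(Z,P)$ is therefore a point of $\mathfrak H$ together with a basis of $\mathcal I'_e$ and a basis of that kernel. So $\mathfrak X$ is smooth over $\mathfrak H$, and it has type $p$.

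For $h\in U$, the matrix $P(h)$ has a nonzero $3\times3$ minor. Hence, locally, $Z'P'=0$ implies the vanishing of the $(m+1)$-minors of $Z'$. This gives a morphism $\mathfrak X\to\mathfrak F$. We show that it is smooth by the infinitesimal lifting criterion.

Let $B\to A$ be a surjection of local Artin real algebras with residue field $\mathbb R$ and one-dimensional kernel. Let $Z'\in\mathfrak F(B)$ deform $Z$, and let $P'$ deform $P$ over $A$, with $Z'P'=0$ over $A$.

On $U$, the $m$-minors of $Z'$ generate the unit ideal and its $(m+1)$-minors vanish. Its kernel $\mathcal K_B$ is thus a subbundle, compatible with base change. By (9) we obtain an exact sequence
$$0\to\mathcal O^3\to\mathcal K_B\to\mathcal K_A\to0.$$
By (8), the columns of $P'$ lift to sections of $\mathcal K_B$, and these sections are polynomial. Their homogeneous parts of degree $e$ give the required lift. Hence $\mathfrak F$ has type $p$. ∎

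**Proposition 9.** *For every odd $p\ge3$ there is a constant $c_p$ with the following property. Let $L\ge c_p$ and $d\ge L+c_p$. For almost every $D\in\mathbb R^{L\times d}$, and whenever $K,M\ge R\ge c_pL$, a nonempty open set of $K\times L\times M$ tensors is degenerate of order $p$.*

*Proof.* Use the seed of Proposition 8. Let $c_p$ be at least $m(n+1)$ and at least the right-hand side of (4). Put $N=L+n$.

The relations among the first $N$ atoms of a generic dictionary form a generic $n$-dimensional subspace of $\mathbb R^N$. They therefore have the form (3), with vectors $h_j$ satisfying (G). Moreover $R\ge m(n+1)L\ge mN$ and $M\ge R\ge M_0$. Proposition 4 applies for each of the countably many triples $(K,M,R)$, and Fubini's theorem concludes. ∎

## VII. Conclusions

A finite dictionary guarantees a best approximation for all data below its spark, and for almost all data at its spark. Beyond that, it offers no general protection. For the dictionaries and ranks of Propositions 5 and 9, data with an everywhere positive density have no best approximation with positive probability. Along any sequence whose cost tends to the infimum, the components then diverge, whichever algorithm produces it. In the setting of Proposition 9, a random perturbation of the atoms does not help.

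Several questions remain open. The smallest $R-\operatorname{spark}(D)$ at which failure can have positive probability lies between one and five, and we have not determined it. Proposition 9 uses repeated atoms, and we do not know whether generic dictionaries with distinct selected atoms can fail on an open set. Finally, our constants $c_p$ are large and the probability of degeneracy is not estimated, so the results do not say how often it occurs in applications.
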